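# How Much of the Source Must Be Remembered? Source-Free Transfer under the Statistical IRM Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are often adapted to a new distribution after their training data is gone. The Statistical IRM Assumption of Bhattacharjee, Rittler and Chaudhuri explains how a few target labels can suffice for adaptation, but their learners keep the source sample until the target arrives. We ask how much of it has to be kept. For linear feature maps from $\mathbb R^D$ to $\mathbb R^K$ and margin $\rho$, the final classifier takes about $\rho^{-K}$ bits, and a complete picture of the source takes about $\rho^{-D}$. We show that a summary written before the target is known needs $\rho^{-\alpha+o(1)}$ bits, where
$$\alpha=D-\frac{D-K}{2^K}.$$
With a polynomially smaller summary, a learner needs essentially as many target labels as it would with no source. We prove that $\alpha$ is the exact exponent in the plane, and for all $K<D$ over prime fields. Over the reals, we also show that for fixed $K$ and large $D$, a constant fraction of the exponent $D$ can be saved.

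## 1 Introduction

Theories of domain adaptation usually let the learner examine source and target data together. In practice, the two often arrive at different times. One party trains on the source and releases a model, and another adapts that model to a target the first party never saw. Everything the second party needs from the source must be in the released model.

Bhattacharjee, Rittler and Chaudhuri [1] give a setting in which this cost can be measured. Their *Statistical IRM Assumption* says that some map $\phi^*$ in a known class $\Phi$ keeps the source classes apart and sends each target point near a source point with the same Bayes label. Nearest neighbors in the feature space of $\phi^*$ then generalizes to the target. The source may not identify $\phi^*$, so their learner uses a few target labels to choose among the candidates, evaluating each against the stored source sample.

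We ask whether that sample can be replaced by a short summary. There is reason to expect so. Each candidate sees only a $K$-dimensional image of the data. Moreover, a map is a candidate only if it separates the *entire* source, and one might expect a source that is separated by many different maps to be simple.

We show that such a source can be nearly as complex as an arbitrary one. Take linear maps and margin $\rho$. A summary of about $\rho^{-K}$ bits suffices if it is written after seeing the target labels (Theorem 1). If it is written before, the exponent rises to at least $\alpha=D-(D-K)2^{-K}$ (Theorem 2). With ten features, this is more than 99.9% of the exponent needed to store the whole source.

We then examine whether $\alpha$ is the right exponent. Over the reals, it is exact for $D=2$, and the exponent is at most $(1-c_K)D$ for large $D$, where $c_K>0$ (Theorem 3). For linear features over a prime field, $\alpha$ is exact for all $D$ and $K$ (Theorem 4). We do not determine the real exponent exactly when $D\ge3$.

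### 1.1 An Illustrative Example

The mechanism is easiest to see with nonlinear features. Write an input as $(x,z)\in\mathbb R^{D-1}\times\mathbb R$, and consider the small ReLU networks
$$\phi_u(x,z)=z-(\rho-\|x-u\|_1)_++(\rho-\|x+u\|_1)_+ .$$
Let $U=\rho\mathbb Z^{D-1}\cap[\rho,1]^{D-1}$ and $W=3\rho\mathbb Z\cap[0,1/2]$. Fill a table with rows $U$ and columns $W$ with arbitrary signs. If entry $(v,w)$ is $y$, put the point $(yv,\,w+y\rho)$ in the source with label $y$.

Under $\phi_u$, this point goes to $w$ if $v=u$, and to $w+y\rho$ otherwise. So every $\phi_u$ separates the source with margin $\rho$, whatever the table is. Yet $\phi_u$ labels the target points $(0,w)$ according to row $u$. Each target needs only one row, but a summary written in advance must hold all $\Theta(\rho^{-D})$ entries.

### 1.2 The Difficulty with Linear Features

These networks select a row with a bump function. A linear map has no bumps. It collapses whole $(D-K)$-dimensional flats, and no collapsed flat may pass near both classes. Our construction selects a row arithmetically, using algebraic integers. Each feature checks part of a row's address and halves what remains to be checked, up to a fixed offset. This is where $2^{-K}$ comes from.

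## 2 Related Work

The Statistical IRM Assumption and the distance dimension were introduced in [1], whose conference version also treats neural networks. Their guarantees concern sample sizes and do not restrict memory. Adaptation without source data is studied as hypothesis transfer [2] and as source-free domain adaptation [3]. Nearest neighbor condensing [4] compresses a sample for one known metric, whereas our summary must serve a metric chosen later. Brown et al. [5] prove that accurate learning can require memorization when there are many rare subpopulations. Our hard sources also have many rare parts. Our passage from tables to memory is the standard indexing argument of one-way communication [6].

The closest mathematical work concerns the *minimal distance problem*: how many points, each with a line through it, can be placed so that every point is $\delta$-far from the other points' lines? In the unit square, Cohen, Pohoata and Zakharov [7] proved the upper bound $\delta^{-3/2-o(1)}$. Pohoata [8], building on Hunter, Pohoata, Verstraëte and Zhang [9], matched it, and left higher dimensions to future work. Maldague, Wang and Zakharov [10] proved an upper bound $\delta^{-3+c}$ in the unit cube.

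From [8] we take the idea of working in a number field of high degree, giving up one coefficient for a positivity test, and using the field norm to get separation. Restricting digits to a sphere goes back to Behrend [11]. We add a nested test that uses all $K$ features, and a two-class geometry in which every map separates the source for every assignment of labels. As a by-product, the constant in [10] satisfies $c\le1/4$.

Our real upper bound follows the plan of [7]: find a region where directions are nearly independent of position, then apply Fourier analysis. We combine this with an induction on the number of features.

## 3 Preliminaries

Labels are $\pm1$. We write $\mathcal D_s$ and $\mathcal D_t$ for the source and target, $\mu_t$ for the target marginal, and $g_t$ and $R_t^*$ for the target's Bayes classifier and Bayes risk. As in [1], the source support is a union of separated sets $A_+$ and $A_-$, and on $A_y$ the label $y$ is more likely than $-y$ by a fixed positive amount.

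### 3.1 Feature Maps and Margins

Unless stated otherwise, $\mathcal X=[-1,1]^D$ and $\Phi=\mathrm{Proj}_{D,K}$, the linear maps to Euclidean $\mathbb R^K$ whose matrix entries lie in $[-1,1]$. We fix $1\le K<D$ and let $\rho\to0$. Put $d_\phi(x,x')=\|\phi(x)-\phi(x')\|$ and $\rho^\phi=d_\phi(A_+,A_-)$, which is infinite if a class is empty. Fix a constant $\Lambda>2$.

**Definition 1.** A map $\phi^*\in\Phi$ **realizes the Statistical IRM Assumption with margin $\rho$** if $\rho^{\phi^*}\ge\rho$ and
$$d_{\phi^*}\big(x,A_{g_t(x)}\big)<\rho^{\phi^*}/\Lambda\qquad\text{for all }x\in\operatorname{supp}\mu_t .$$

The first condition is source preservation in [1], with the margin made explicit. By the triangle inequality, the second is equivalent to contraction together with Bayes unification.

### 3.2 Problem Statement and Goal

**Definition 2.** A **source-free learner with $b$ bits and $m$ labels** has two parts, both possibly randomized. An *encoder* maps $S\sim\mathcal D_s^n$ to a summary in $\{0,1\}^b$. An *adapter* maps the summary, $m$ labeled target examples, and any amount of unlabeled target data to a classifier.

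The learner **succeeds** if, on every pair satisfying Definition 1 and for all sufficiently large $n$, its target risk is at most $R_t^*+\epsilon$ with probability at least $1-\delta$. As in [1], the required $n$ may depend on the pair.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparison up to constant factors. Constants may depend on $D$, $K$ and $\Lambda$.

## 4 Two Measures of the Capacity of $\Phi$

Our lower bounds rest on the structure seen in Section 1.1.

**Definition 3.** A **lookup table** for $\Phi$ with rows $U$, columns $W$ and gap $\rho$ consists of maps $\phi_u\in\Phi$ and points $P(u,w,y),Q(w)\in\mathcal X$, indexed by $u\in U$, $w\in W$ and $y=\pm1$, such that for every $u$:

1. $\phi_u(P(u,w,y))=\phi_u(Q(w))$ for all $w$ and $y$.
2. $d_{\phi_u}\big(P(v,w,+1),P(v',w',-1)\big)\ge\rho$ whenever $(v,w)\ne(v',w')$.

**Lemma 1.** *Suppose $\Phi$ has such a table. For every source-free learner with $b$ bits and $m$ labels, there is a noiseless pair satisfying Definition 1 on which, for infinitely many $n$, the expected target risk is at least*
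$$\frac12-\frac{m}{2|W|}-\sqrt{\frac{b}{|U||W|}} .$$
*This holds even if the encoder is given $\mathcal D_s$, and the adapter is given $\mu_t$ and $\phi^*$.*

For upper bounds, we count the points that can each be singled out by some feature map.

**Definition 4.** A family of pairs $(x_i,\phi_i)\in\mathcal X\times\mathrm{Proj}_{D,K}$ is **$r$-isolated** if $d_{\phi_i}(x_i,x_j)>r$ for all $i\ne j$. The **isolation number** $\mathrm{Iso}_{D,K}(r)$ is the largest size of such a family.

## 5 Learning from a Summary of $\mathcal D_s$

We first record what natural learning rules achieve. The encoder removes label noise on a grid, then keeps enough grid points to represent each class under every feature map. The adapter validates nearest neighbor classifiers on its target labels, as in [1].

**Theorem 1.** *Let $r=(1-2/\Lambda)\rho/5$.*

*(a) A source-free learner succeeds with $b=0$ and $m=O\big((\rho^{-K}+\log\frac1\delta)/\epsilon^2\big)$.*

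*(b) A source-free learner succeeds with $m=O\big(\log\frac1{\rho\delta}/\epsilon^2\big)$ and*
$$b=O\Big(\min\big\{\rho^{-D},\ \mathrm{Iso}_{D,K}(r)\log^2\tfrac1\rho\big\}\Big).$$

*(c) If the encoder may see the labeled target sample, then $b=O(\rho^{-K}\log\frac1\rho)$ suffices, with $m$ as in (b).*

The source thus reduces the number of target labels from polynomial to logarithmic in $1/\rho$. We next ask how much memory this reduction requires.

## 6 Small Summaries Do Not Transfer

**Theorem 2.** *Let $\alpha=D-(D-K)2^{-K}$, fix $\gamma>0$, and let $\rho$ be sufficiently small. For every source-free learner with*
$$b\le\rho^{-\alpha+\gamma}\qquad\text{and}\qquad m\le\rho^{-K+\gamma},$$
*there is a noiseless pair satisfying Definition 1 on which, for infinitely many $n$, the expected target risk is at least $\frac12-\gamma$. This holds even if the adapter is given $\mu_t$ and $\phi^*$.*

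By Theorem 1(a), about $\rho^{-K}$ labels suffice with no source at all. So in the worst case, a summary below the threshold does not improve the exponent of the label complexity. The obstacle is separate from the identifiability problem in [1], because it persists when the correct feature map is revealed.

## 7 Tightness of the Exponent

The networks of Section 1.1 force $\Omega(\rho^{-D})$ bits. Linear maps can be cheaper.

**Theorem 3.** *Let $c_0=1$ and $c_K=c_{K-1}^2/(200K)$. With $m$ as in Theorem 1(b), the following summary sizes suffice.*

*(a) If $D=2$ and $K=1$, then $b=\rho^{-3/2-o(1)}$, matching Theorem 2.*

*(b) If $D\ge1/c_K$, then $b=O\big(\rho^{-(1-c_K)D}\log^2\frac1\rho\big)$.*

Part (a) follows from Theorem 1 and [7]. Part (b) requires a new bound on the isolation number.

The framework of [1] allows any compact metric spaces, and in a discrete instance we can determine the exponent completely. Let $p$ be prime, give $\mathcal X=\mathbb F_p^D$ and $\mathbb F_p^K$ the discrete metric, and let $\Phi$ contain all linear maps between them. Definition 1, with margin 1, then says that $\phi^*(A_+)$ and $\phi^*(A_-)$ are disjoint and that $\phi^*(x)\in\phi^*(A_{g_t(x)})$ on the target support. Here $p$ plays the role of $1/\rho$.

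**Theorem 4.** *Over $\mathbb F_p$, a source-free learner succeeds with $b=O(p^\alpha\log^Kp)$ and $m=O(\log(p/\delta)/\epsilon^2)$. Conversely, for every $\gamma>0$ and all sufficiently large $p$, the conclusion of Theorem 2 holds whenever $b\le p^{\alpha-\gamma}$ and $m\le p^{K-\gamma}$.*

The upper bound makes direct use of source preservation. Either one class is small enough to list, or a short list of hyperplanes contains the kernels of all source-preserving maps.

## 8 Discussion

Under the Statistical IRM Assumption, a short classifier and a small target sample do not imply that a short source summary exists. For linear features, the necessary memory exponent approaches that of the whole source exponentially fast in $K$.

These are worst-case statements. In our hard sources, the part relevant to any one target has small mass, so the bounds describe the price of retaining rare subpopulations for unknown future uses. Over the reals with $D\ge3$, our bounds leave a gap. Theorems 3(a) and 4 suggest that $\alpha$ is the true exponent there too.

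## A Proof of Lemma 1

Draw $\tau\in\{\pm1\}^{U\times W}$ and $u\in U$ uniformly and independently. Let the source be uniform on the labeled points $(P(v,w,\tau_{vw}),\tau_{vw})$, and the target uniform on $(Q(w),\tau_{uw})$. The two table properties imply that the $Q(w)$ are distinct. Property 2 gives $\rho^{\phi_u}\ge\rho$. Property 1 puts each target point at $d_{\phi_u}$-distance zero from its own class. Hence $\phi_u$ satisfies Definition 1.

The target marginal does not depend on $(\tau,u)$. Condition on the adapter's randomness and on the locations of all its target examples. Let $J$ be the set of at most $m$ columns that appear with labels, and condition also on all entries of $\tau$ in these columns.

A summary $\Sigma$ and a row $u$ now determine the adapter's whole input, and hence its prediction $h_\Sigma(u,w)\in\{\pm1\}$ at $Q(w)$. The other entries of $\tau$ remain independent signs. The sub-Gaussian maximal inequality over the $2^b$ summaries gives
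$$\mathbb E\max_\Sigma\sum_{u\in U}\sum_{w\notin J}h_\Sigma(u,w)\tau_{uw}\le\sqrt{2b|U||W|\ln2}.$$
The actual summary does not depend on $u$. So the expected product of prediction and target label is at most $m/|W|+\sqrt{2b/(|U||W|)}$. The risk is half of one minus this product, which proves the bound on average for each $n$. There are finitely many pairs $(\tau,u)$, so one of them attains it for infinitely many $n$. ∎

## B Proof of Theorem 1

Choose a net $\Psi\subset\Phi$ of size $O(r^{-DK})$ such that every $\phi\in\Phi$ has some $\psi\in\Psi$ with $|d_\phi-d_\psi|\le r$ on $\mathcal X^2$. Let $\psi^*$ approximate $\phi^*$, and write $\rho^*=\rho^{\phi^*}$. Note that $(1-2/\Lambda)\rho^*\ge5r$. We assume both classes are nonempty, as the other case is immediate.

In each part we build a finite class $\mathcal H$, independently of the target sample, with a member that equals $g_t$ on the target support. By Hoeffding's inequality, empirical risk minimization over $\mathcal H$ then needs $O(\log(|\mathcal H|/\delta)/\epsilon^2)$ labels.

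**Part (a).** Target points with different Bayes labels are more than $5r$ apart under $\phi^*$, and so more than $4r$ apart under $\psi^*$. Partition the feature range $[-D,D]^K$ into $O(r^{-K})$ cells of diameter at most $r$. Let $\mathcal H$ contain every composition of a map in $\Psi$ with a labeling of the cells. Then $\log|\mathcal H|=O(r^{-K})$.

**Part (b).** Partition $\mathcal X$ into $O(r^{-D})$ cubes whose closures have $d_\phi$-diameter at most $r$ for every $\phi$. No closure meets both classes. For large $n$, with probability at least $1-\delta/2$, every cube of positive mass is sampled and its majority label is its Bayes label.

Let $G_y$ be the centers of the sampled cubes with majority label $y$. Every support point lies in the closure of a cube of positive mass. Hence $G_y$ and $A_y$ are within Hausdorff distance $r$ under every $d_\phi$.

Say that $g'$ *serves* $(g,\psi)\in G_y\times\Psi$ if $d_\psi(g,g')\le r$. Suppose that, for each $y$, a set $C_y\subseteq G_y$ serves all such pairs. For a target point $x$ with $g_t(x)=y$,
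$$d_{\psi^*}(x,C_y)<\frac{\rho^*}{\Lambda}+3r\le\rho^*-\frac{\rho^*}{\Lambda}-2r<d_{\psi^*}(x,C_{-y}).\tag{1}$$
We may therefore take $\mathcal H$ to be the nearest neighbor classifiers on $C_+\cup C_-$ under the maps in $\Psi$. The choice $C_y=G_y$ costs two bits per cube, or $O(\rho^{-D})$ in total.

For the other bound, let $I=\mathrm{Iso}_{D,K}(r)$. We claim that in any nonempty subset of $G_y\times\Psi$, some point of $G_y$ serves at least a $1/(8I)$ fraction of the pairs. Suppose not. Draw $4I$ pairs $(g_j,\psi_j)$ independently and uniformly from the subset, and delete the $j$th if $g_j$ serves any other drawn pair. Each is deleted with probability below $1/2$, so in some outcome more than $I$ remain. These are $r$-isolated, a contradiction.

Greedy selection thus serves all pairs with $O(I\log\frac1\rho)$ points, each costing $O(\log\frac1\rho)$ bits.

**Part (c).** For each $\psi\in\Psi$, choose an $r$-net $C_y^\psi\subseteq G_y$ under $d_\psi$, of size $O(r^{-K})$. Inequality (1) holds for the sets $C_y^{\psi^*}$. The encoder performs the validation itself, and stores the winning map and its two nets. ∎

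## C Proof of Theorem 2

We construct a large lookup table. Put $d=D-K$ and fix a large integer $k$. Constants in this section may also depend on $k$.

### C.1 Arithmetic preliminaries

Let $\beta=2^{1/k}$ and $\mathcal O=\mathbb Z[\beta]\subset\mathbb R$. Using the basis $1,\beta,\dots,\beta^{k-1}$, identify $\mathcal O$ with $\mathbb Z^k$ and $\mathcal O^d$ with $\mathbb Z^{kd}$. For these objects, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to coefficient vectors. The symbols $|\cdot|$ and $a\cdot a'$ denote the absolute value and dot product of the underlying real numbers and vectors.

Let $\ell(\zeta)$ be the coefficient of $\beta^{k-1}$ in $\zeta\in\mathcal O$. For $a\in\mathcal O^d$, let $a^*$ be obtained by reversing the $k$ coefficients of each coordinate.

**Lemma 2.** *For $a,a'\in\mathcal O^d$ and nonzero $\zeta\in\mathcal O$,*
$$\ell(a^*\cdot a')=\langle a,a'\rangle,\qquad\|a^*\cdot a'\|\lesssim\|a\|\|a'\|,\qquad\|\zeta\|^{1-k}\lesssim|\zeta|\lesssim\|\zeta\| .$$

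*Proof.* For $0\le i,j<k$, the number $\ell(\beta^{k-1-i+j})$ is 1 if $i=j$ and 0 otherwise. This proves the identity. The second claim follows from bilinearity. For the third, each of the $k$ conjugates of $\zeta$ has modulus $O(\|\zeta\|)$, and their product is a nonzero integer. ∎

Let $t\ge2$ be an integer. For $1\le j\le K+1$, set
$$H=t^{2^K},\qquad t_j=t^{2^{j-1}},\qquad X_j=H/t_j .$$
Then $X_{K+1}=1$, and $X_j=t_jX_{j+1}$ for $j\le K$.

Let $B\subset\mathcal O$ contain the elements with $\ell=0$ whose other coefficients lie in $\{0,\dots,H-1\}$. The columns of the table are $W=B^K$, so $|W|=H^{K(k-1)}$.

Let $C_0$ be a sufficiently large constant. By Lemma 2, there is $\omega\asymp H^{1-k}$ such that
$$0\ne\zeta\in\mathcal O,\quad\|\zeta\|\le C_0H\quad\Longrightarrow\quad|\zeta|\ge4\omega.\tag{2}$$
In particular, distinct elements of $B$ are at least $4\omega$ apart.

### C.2 Choosing the rows

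A row is a sequence of *digits* $v=(v_1,\dots,v_K)$, with $v_j\in\mathcal O^d$ and $\|v_j\|\le t_j/4$. Define
$$v_{<j}=\sum_{i<j}X_{i+1}v_i,\qquad v_{\ge j}=\sum_{i\ge j}X_{i+1}v_i,\qquad\bar v=v_{\ge1}.$$
Summing a geometric bound gives
$$\|v_{\ge j}\|<X_j/2\qquad(1\le j\le K+1).\tag{3}$$

We choose the allowed digits one position at a time. Given a prefix $(v_1,\dots,v_{j-1})$, we require that any two allowed $j$th digits $a,a'$ satisfy
$$\|a\|=\|a'\|\qquad\text{and}\qquad(a-a')^*\cdot v_{<j}\in B-B+[-\omega,\omega].\tag{4}$$

There are $\gtrsim t_j^{kd}$ candidates. Their squared norms take at most $t_j^2\le H$ values, so a $1/H$ fraction share a norm. The real numbers $a^*\cdot v_{<j}$ lie in an interval of length $O(H^2)$. The set $B+[0,\omega]$ has measure $|B|\omega\asymp1$ and diameter $O(H)$. By averaging, some translate of it contains $a^*\cdot v_{<j}$ for a fraction $\gtrsim H^{-2}$ of the remaining candidates. We allow exactly these digits, and they satisfy (4).

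The resulting set $U$ of rows has size
$$|U|\gtrsim\prod_{j=1}^K\big(t_j^{kd}H^{-3}\big)=H^{kd(1-2^{-K})-3K}.$$
Since $\alpha=K+d(1-2^{-K})$, we obtain
$$|U||W|\gtrsim H^{k\alpha-4K}.\tag{5}$$

### C.3 Building the table

For $(x,z)\in\mathbb R^d\times\mathbb R^K$, define
$$\phi_u(x,z)_j=z_j-u_j^*\cdot x,\qquad Q(w)=(0,w),\qquad P(v,w,y)=\Big(y\bar v,\ \big(w_j+y\,v_j^*\cdot\bar v\big)_{j\le K}\Big).$$
Then
$$\phi_u(P(v,w,y))_j=w_j+y\,(v_j-u_j)^*\cdot\bar v.\tag{6}$$
Setting $v=u$ gives property 1 of Definition 3. The next lemma gives property 2.

**Lemma 3.** *If $(v,w)\ne(v',w')$, then $d_{\phi_u}\big(P(v,w,+1),P(v',w',-1)\big)\ge2\omega$ for every $u\in U$.*

*Proof.* If $v=v'=u$, the images are $w\ne w'$, and (2) applies.

Otherwise, let $j$ be the first position at which $v$ or $v'$ differs from $u$. The three rows share their first $j-1$ digits, so $u_j,v_j,v_j'$ come from the same allowed set. By (6), the $j$th coordinates of the two images differ by
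$$w_j-w_j'+(v_j-u_j)^*\cdot\bar v+(v_j'-u_j)^*\cdot\bar v' .$$
Substitute $\bar v=u_{<j}+v_{\ge j}$ and $\bar v'=u_{<j}+v'_{\ge j}$. By (4), each of the two terms involving $u_{<j}$ is within $\omega$ of $B-B$. So the difference is within $2\omega$ of
$$\zeta=\zeta_0+(v_j-u_j)^*\cdot v_{\ge j}+(v_j'-u_j)^*\cdot v'_{\ge j},$$
where $\zeta_0$ is a sum of three elements of $B-B$.

By Lemma 2 and (3), $\|\zeta\|\lesssim H+t_jX_j=2H$. The implied constant does not depend on $\omega$, and we take $C_0$ large enough that $\|\zeta\|\le C_0H$. Also,
$$\ell(\zeta)=\langle v_j-u_j,v_{\ge j}\rangle+\langle v_j'-u_j,v'_{\ge j}\rangle .$$
If $v_j=u_j$, the first term is zero. Otherwise, put $\Delta=\|v_j-u_j\|\ge1$. Since $\|v_j\|=\|u_j\|$, we have $\langle v_j-u_j,v_j\rangle=\Delta^2/2$. Together with (3), this gives
$$\langle v_j-u_j,v_{\ge j}\rangle\ge\tfrac12X_{j+1}\Delta^2-\Delta\|v_{\ge j+1}\|>0 .$$
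The second term behaves in the same way, and at least one of $v_j,v_j'$ differs from $u_j$. Hence $\ell(\zeta)>0$, so $\zeta\ne0$. By (2), $|\zeta|\ge4\omega$, and the coordinates differ by at least $2\omega$. ∎

### C.4 Proving the theorem

Choose $R\asymp H$ so that all $x$-coordinates and all entries of the $u_j^*$ have absolute value below $R$, and all $z$-coordinates have absolute value below $R^2$. Replace $(x,z)$ by $(x/R,z/R^2)$ and $u_j^*$ by $u_j^*/R$. The points now lie in the interior of $\mathcal X$, the maps lie in $\mathrm{Proj}_{D,K}$, and all features are divided by $R^2$. The gap is $2\omega/R^2\asymp H^{-k-1}$.

Given $\rho$, take the largest $t$ for which the gap is at least $2\rho$. Then $H\asymp\rho^{-1/(k+1)}$. By (5), for $k$ large in terms of $\gamma$ and then $\rho$ small,
$$|W|\ge\rho^{-K+\gamma/2},\qquad|U||W|\ge\rho^{-\alpha+\gamma/2}.$$
Lemma 1 completes the proof. ∎

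The atoms in this construction are inessential. Replace each by the uniform distribution on a ball of one common, sufficiently small radius. By linearity, matched source and target balls have equal images, and the margin stays above $\rho$. The proof of Lemma 1 then applies with $h_\Sigma(u,w)$ the average prediction over a ball.

The table properties also show that the pairs $(P(u,w,+1),\phi_u)$ are $\rho$-isolated. Thus $\mathrm{Iso}_{D,K}(\rho)\ge\rho^{-\alpha+o(1)}$. For $D=3$ and $K=2$, the lines $P(u,w,+1)+\ker\phi_u$ give exponent $11/4$ for the minimal distance problem, as claimed in Section 2.

## D Proof of Theorem 3

By Theorem 1(b), it suffices to bound the isolation number.

### D.1 The plane

Corollary 1.2 of [7] states that for any $n\ge2$ points in $[0,1]^2$, each with a line through it, some point is within $O_\gamma(n^{-2/3+\gamma})$ of another point's line. In an $r$-isolated family, $x_j$ is more than $r/\sqrt2$ from the line $x_i+\ker\phi_i$ whenever $i\ne j$. After rescaling the square, we get $\mathrm{Iso}_{2,1}(r)\le r^{-3/2-o(1)}$. This proves (a).

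### D.2 High dimensions

We use the double large sieve [12, Lemma 2.4] in the following form. Let $x,y$ be finitely supported random vectors in $\mathbb R^D$, and let $\zeta$ be a complex random variable with $|\zeta|\le1$. Suppose $x$ is independent of $(y,\zeta)$, $\|x\|\le C$ and $\|y\|\le C\lambda$, where $\lambda\ge1$. Then, with a constant depending only on $C$ and $D$,
$$\big|\mathbb E\,\zeta e^{2\pi i\,x\cdot y}\big|^2\lesssim\lambda^D\,\sup_u\Pr\big[\|x-u\|\le1/\lambda\big]\,\sup_v\Pr\big[\|y-v\|\le1\big].\tag{7}$$

Part (b) follows from the next lemma.

**Lemma 4.** *If $D\ge1/c_K$, then $\mathrm{Iso}_{D,K}(r)\lesssim r^{-(1-c_K)D}$ for $0<r\le1$.*

*Proof.* We use induction on $K$. For $K=0$, the isolation number is 1. Let $K\ge1$ and $c=c_{K-1}$. The hypothesis gives $D\ge1/c$ and $cD\ge10K$.

Take an $r$-isolated family, and write its size as $\sigma r^{-D}$. Its points are $\gtrsim r$ apart, so $\sigma\lesssim1$. We must show that $\sigma\lesssim r^{c_KD}$. Put $N=\lceil24K/c\rceil\le25K/c$ and $q=\lfloor r^{-1/N}\rfloor$.

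*Step 1: Choosing a cube.* Let $(x,\phi)$ be a uniform member of the family. Let $\psi$ be $\phi$ with its entries rounded to multiples of $1/q$. Let $Y_j$ be the cube containing $x$ in the partition of $\mathcal X$ into $q^{jD}$ equal cubes. By the chain rule for mutual information,
$$\sum_{j=0}^{N-1}I(\psi;Y_{j+1}\mid Y_j)\le KD\ln(3q).$$
Fix $j$ whose term is at most $KD\ln(3q)/N$. By Markov's inequality, the values of $Y_j$ on which the information exceeds three times this bound have total probability at most $1/3$. The cubes of probability below $q^{-jD}/2$ have total probability below $1/2$. Choose a cube of neither kind, restrict the family to it, and dilate it to $\mathcal X$.

The new family is $s$-isolated, where $s=rq^j\le1/q$, and has size $n'\ge\sigma s^{-D}/2$. From now on, $(x,\phi)$ is uniform in this family, and $Y$ is the center of the grid cube of side $2/q$ containing $x$. We have
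$$I(\psi;Y)\le\tfrac18cD\ln(3q).\tag{8}$$
Let $x'$ be an independent copy of $x$, and put $M=\phi(x'-x)$. Then $M=0$ with probability $1/n'$, and $\|M\|>s$ otherwise.

*Step 2: $M$ is often small.* Let $Z=Z(\psi,Y)$ be $\psi(Y)$ rounded to multiples of $1/q$. It takes $O(q^K)$ values. Draw $Y'$ as a conditionally independent copy of $Y$ given $(\psi,Z)$. Then $Y'$ has the law of $Y$, and $Z(\psi,Y')=Z(\psi,Y)$ with probability one.

The KL divergence of this joint law from the one in which $Y'$ is independent of $(\psi,Y)$ equals
$$I(Y';\psi,Y)=I(Y;\psi,Z)\le I(Y;\psi)+K\ln q+O(1).$$
An event that is certain under $P$ has probability at least $e^{-\mathrm{KL}(P\|P')}$ under $P'$. Moreover, equality of the two rounded values implies $\|M\|\le C/q$ for a constant $C$. By (8),
$$\Pr\big[\|M\|\le C/q\big]\gtrsim q^{-K-cD/8}.\tag{9}$$

*Step 3: Fourier decay.* Let $\xi\in\mathbb R^K$ and $\lambda=\|\xi\|$. First suppose $1\le\lambda\le1/s$. Since the points are $\gtrsim s$ apart,
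$$\sup_u\Pr\big[\|x-u\|\le1/\lambda\big]\lesssim(\lambda s)^{-D}/n'\lesssim\lambda^{-D}/\sigma.\tag{10}$$

Next, fix $v$ and consider the members with $\|\phi^\top\xi-v\|\le1$. If there are any, then $\|v\|\lesssim\lambda$. Cover $\mathcal X$ by $O((\lambda s)^{-D})$ cubes of diameter $\lambda s/4$. Divide each cube into $O(\lambda)$ slices on which $v\cdot x/\lambda$ varies by at most $s/4$.

For two such members in one slice, the component of $\phi(x'-x)$ along $\xi$ has size at most $s/4+s/4$. So its component orthogonal to $\xi$ has norm above $s/2$. Project the maps onto $\xi^\perp$, divide them by $\sqrt K$, and dilate the cube to $\mathcal X$. The members of the slice become a $(1/\lambda)$-isolated family for $\mathrm{Proj}_{D,K-1}$. By induction, there are $O(\lambda^{(1-c)D})$ of them. Summing over slices and dividing by $n'$ gives
$$\sup_v\Pr\big[\|\phi^\top\xi-v\|\le1\big]\lesssim\lambda^{1-cD}/\sigma.\tag{11}$$

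For $\lambda>1/s$, the suprema in (10) and (11) are at most their values at the frequency $\xi/(\lambda s)$, which has length $1/s$. Now apply (7) to $x'$, with $y=\phi^\top\xi$ and $\zeta=e^{-2\pi i\,\xi\cdot\phi(x)}$. Writing $a=(cD-1)/2$, we obtain, for all $\lambda\ge1$,
$$\big|\mathbb Ee^{2\pi i\,\xi\cdot M}\big|\lesssim\sigma^{-1}\lambda^{-a}(1+\lambda s)^D.\tag{12}$$

*Step 4: $M$ is rarely small.* Let $\nu$ be the law of $M$ with its atom at zero removed. Since $1/n'\lesssim s^D/\sigma$, its Fourier transform also satisfies (12). Let $\chi$ be a fixed smooth probability density supported in the ball of radius $1/2$, and let $f=\nu*\big(s^{-K}\chi(\cdot/s)\big)$.

The function $f$ vanishes near the origin. The rapid decay of $\hat\chi$ gives $|\hat f(\xi)|\lesssim\sigma^{-1}(1+\|\xi\|)^{-a}$.

Put $h=\lceil cD/4\rceil$. Since $cD\ge10K$, we have $h+K<a\le D$. By Fourier inversion, all derivatives of $f$ of order $h$ are $O(1/\sigma)$. Taylor's theorem at the origin then gives $f(u)\lesssim\|u\|^h/\sigma$. Using $s\le1/q$,
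$$\Pr\big[\|M\|\le C/q\big]\le\frac1{n'}+\int_{\|u\|\le(C+1)/q}f(u)\,du\lesssim\frac{q^{-K-h}}{\sigma}.$$
Comparing with (9) yields
$$\sigma\lesssim q^{-cD/8}\lesssim r^{cD/(8N)}\le r^{c^2D/(200K)}=r^{c_KD}.\qquad∎$$

## E Proof of Theorem 4

### E.1 The upper bound

Write $\alpha(D,K)$ for $\alpha$. Call a subspace $V$ *separating* if none of its cosets meets both $A_+$ and $A_-$.

**Lemma 5.** *Let $0\le K<D$. Any $A_+,A_-\subseteq\mathbb F_p^D$ have a description of $O(p^{\alpha(D,K)}\log^Kp)$ bits with the following property. Given a separating $V$ of codimension $K$, and a coset of $V$ that meets $A_+\cup A_-$, the description determines which class the coset meets.*

*Proof.* We use induction on $K$, with $D-K$ fixed. If $K=0$ and the whole space is separating, one class is empty, and one bit suffices.

Let $K\ge1$. If one class has at most $p^\alpha$ points, list it together with its label. A queried coset has that label exactly when it meets the list. If there is no separating subspace of codimension $K$, nothing needs to be stored.

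In the remaining case, let $F_y(\xi)=\sum_{x\in A_y}e^{2\pi i\,\xi\cdot x/p}$. For separating $V$, orthogonality of characters gives $\sum_{\xi\in V^\perp}F_+(\xi)\overline{F_-(\xi)}=0$. Isolating the term $\xi=0$,
$$\sum_{0\ne\xi\in V^\perp}|F_+(\xi)F_-(\xi)|\ge|A_+||A_-| .$$
By Cauchy–Schwarz and Parseval, the sum of $|F_+F_-|$ over all $\xi$ is at most $p^D\sqrt{|A_+||A_-|}$. So a nonzero $\xi$ drawn with probability proportional to $|F_+F_-|$ lies in $V^\perp$ with probability at least $p^{\alpha-D}$.

There are at most $p^{DK}$ subspaces of codimension $K$. By a union bound, some list of $O(p^{D-\alpha}\log p)$ nonzero vectors meets $V^\perp$ for every separating $V$ of that codimension. Store this list. For each listed $\xi$ and each of the $p$ hyperplanes $\xi\cdot x=\text{const}$, also store the inductive description of the two classes inside that hyperplane.

Every queried coset lies in one of these hyperplanes. There it is a coset of a separating subspace of codimension $K-1$, so the stored description answers the query. The size bound follows from the identity
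$$\big(D-\alpha(D,K)\big)+1+\alpha(D-1,K-1)=\alpha(D,K).\qquad∎$$

For large $n$, majority votes recover $A_+$ and $A_-$ with probability at least $1-\delta/2$. The encoder stores the descriptions for all codimensions $0,\dots,K$. Since $\alpha(D,K)$ increases with $K$, this takes $O(p^\alpha\log^Kp)$ bits.

Each $\phi$ defines a classifier that labels $x$ by querying the coset $x+\ker\phi$, with an arbitrary answer on invalid queries. The classifier of $\phi^*$ equals $g_t$ on the target support. Empirical risk minimization over these $p^{DK}$ classifiers proves the upper bound.

### E.2 The lower bound

We reduce the construction of Appendix C modulo $p$. Take $k$ prime and $p>3$. The group $\mathbb F_p^*/(\mathbb F_p^*)^k$ has order 1 or $k$. So either 2 is a $k$th power modulo $p$, or it generates this group. In both cases, some
$$\kappa\in\{2\}\cup\{3\cdot2^i:0\le i<k\}$$
is a $k$th power modulo $p$.

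The polynomial $X^k-\kappa$ is irreducible by Eisenstein's criterion. Use $\beta=\kappa^{1/k}$. Lemma 2 still holds, with constants independent of $p$, and there is a ring homomorphism $\mathcal O\to\mathbb F_p$. Every element of its kernel has field norm divisible by $p$.

A nonzero $\zeta$ with $\|\zeta\|\le C_0H$ has a nonzero field norm of absolute value at most $C_1H^k$, for a constant $C_1$. Take the largest $t$ with $C_1H^k<p$, so that $H^k\asymp p$. Then no such $\zeta$ vanishes modulo $p$. This statement replaces (2).

In particular, $B$ embeds in $\mathbb F_p$. A random translate of its image contains any given residue with probability $|B|/p\gtrsim1/H$. So (4) can be arranged modulo $p$ with $\omega=0$, and (5) still holds.

Define $\phi_u$, $P$ and $Q$ by the same formulas, reduced modulo $p$. In the proof of Lemma 3, the coordinate difference is now congruent to a nonzero $\zeta$ with $\|\zeta\|\le C_0H$, so it is nonzero in $\mathbb F_p$. We obtain a lookup table with gap 1 and
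$$|W|\asymp p^{K-K/k},\qquad|U||W|\gtrsim p^{\alpha-4K/k}.$$
Taking $k>8K/\gamma$ and applying Lemma 1 completes the proof. ∎
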